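\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Fb}{\overline{\mathcal{F}}}
\newcommand{\Cb}{\overline{\mathcal{C}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newenvironment{pf}{\par\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}

\begin{document}

\title{A Dichotomy for Uniform Laws of Large Numbers under Ergodic Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the bounded, measurably parametrized families of functions
that satisfy a uniform law of large numbers for every stationary ergodic
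process. Either a family has this property, or it reproduces on a Cantor
set every finite pattern of one counterexample, the orbits of an ergodic
transformation. Neither separability nor finite Vapnik-Chervonenkis (VC)
dimension is assumed. Corollaries include a formula for the limiting
discrepancy of a VC class under a given ergodic process, the equivalence of
uniform ergodic and uniform reverse martingale convergence, and uniform
laws for VC classes with infinite bracketing numbers. The proof rests on an
equivariant form of Rosenthal's subsequence theorem.
\end{abstract}

\section{Introduction}

Let $(\X,\mathcal{S})$ be a standard Borel space and let $\F$ be a
non-empty, uniformly bounded family of real functions on $\X$. Families of
sets are identified with their indicators. For a stationary ergodic process
$\bX = X_1,X_2,\ldots$ with marginal distribution $\mu$, define the discrepancy
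\[
\Delta_n(\F:\bX) \ = \ \sup_{f\in\F}
\left| \frac1n \sum_{i=1}^n f(X_i) - \mu(f) \right| ,
\qquad \mu(f) = \int f \, d\mu .
\]
We call $\F$ an {\em ergodic Glivenko-Cantelli (GC) class} if
$\Delta_n(\F:\bX)\to0$ almost surely for every such process.
Throughout, $\F$ is assumed to be {\em permissible}:
$\F=\{f_t: t\in\Theta\}$, where $\Theta$ is a standard Borel space and
$(t,x)\mapsto f_t(x)$ is Borel. This is the customary measurability
condition of empirical process theory \cite{Pollard,Dudley}. It makes
$\Delta_n$ universally measurable, and it is all that a VC class needs in
order to satisfy the uniform law for i.i.d.\ samples.

Adams and Nobel \cite{AN10,AN12} proved that countable VC classes are
ergodic GC classes. They also observed that a permissible VC class need not
be one, their example being the orbits of an ergodic transformation
\cite[Section 1.2]{AN10}. We use a dyadic form of this example. Let
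$\Sigma=\{0,1\}^{\N}$ with the fair coin measure $\lambda$. Write $z\sim w$
if $z$ and $w$ differ in finitely many coordinates, and call
$[z]=\{w: w\sim z\}$ the {\em orbit} of $z$. Apart from the eventually
constant sequences, these are the orbits of the odometer $S$ (addition of
one, with carry), which is ergodic for $\lambda$. The orbits are disjoint,
so their VC dimension is one. Each is a null set, yet the path
$z,Sz,S^2z,\ldots$ almost surely stays in one of them.

We say that $\F$ {\em isolates orbits} if there are a Borel injection
$\varphi:\Sigma\to\X$ and levels $\alpha<\beta$ such that, for every
$z\in\Sigma$ and all finite sets $K\subseteq[z]$ and
$L\subseteq\Sigma\setminus[z]$, some $f\in\F$ satisfies
\[
f>\beta \mbox{ on } \varphi(K) \qquad\mbox{and}\qquad f<\alpha \mbox{ on } \varphi(L).
\]
For a family of sets this means that some member contains $\varphi(K)$ and
misses $\varphi(L)$. The definition involves no measure and no process. The
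main theorem states that the orbit example is present in every counterexample.

\begin{thm}
\label{Main}
Let $\F$ be a uniformly bounded, permissible family. Then exactly one of
the following holds: (i) $\F$ is an ergodic GC class; (ii) $\F$ or $-\F$
isolates orbits.
\end{thm}

The theorem has an equivalent form as a zero-one law. A {\em system}
$(\Omega,P,T)$ is a standard Borel space with a non-atomic probability
measure $P$ and an ergodic, measure preserving Borel automorphism $T$. An
{\em extension} is another system having the given one as a factor; random
variables are lifted to extensions without change of notation. Let $\Fb$ be
the set of pointwise limits of sequences in $\F$. By bounded convergence,
$\F$ and $\Fb$ have the same discrepancy. An {\em invariant random limit}
of $\F$ on a system is a Borel function $(\omega,x)\mapsto g_\omega(x)$
such that, for almost every $\omega$,
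\[
g_\omega\in\Fb \qquad\mbox{and}\qquad
g_{T\omega}(x)=g_\omega(x) \ \mbox{ for all } x\in\X .
\]
It is {\em constant} if there is one function $h$ with $g_\omega=h$ for
almost every $\omega$. Ergodicity makes each value $g_\omega(x)$ almost
surely constant, so the question is whether one null set serves for all $x$.
Following \cite{vH}, a sequence $f_1,f_2,\ldots$ is {\em Boolean
$\sigma$-independent} if there are levels $\alpha<\beta$ such that for every
$J\subseteq\N$ some $x$ has $f_n(x)>\beta$ for $n\in J$ and $f_n(x)<\alpha$
for $n\notin J$.

\begin{thm}
\label{ZeroOne}
A uniformly bounded, permissible family is an ergodic GC class if and only
if it contains no Boolean $\sigma$-independent sequence and all of its
invariant random limits are constant.
\end{thm}

The closest earlier result is that of van Handel \cite{vH}, who extended
the bracketing theorem of \cite{AN12}. For {\em separable} families he
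showed that the following are equivalent: the uniform law for all i.i.d.\
processes, the uniform law for all stationary processes, finiteness of all
bracketing numbers, and the absence of Boolean $\sigma$-independent
sequences. He noted that the equivalence breaks down without separability,
one witness being the orbit example. Theorems \ref{Main} and \ref{ZeroOne}
identify what takes its place. They cannot be proved by bracketing, since
an ergodic GC class of VC dimension two may have infinite bracketing numbers
(Section \ref{Baire}). For a fixed i.i.d.\ process, Talagrand \cite{Tala}
characterized failure of the uniform law by the shattering of typical
samples, and Nobel \cite{Nobel} showed that this criterion does not carry
over to ergodic processes. Pe\v{s}kir and Weber \cite{PW} gave necessary
and sufficient conditions for a fixed stationary process, expressed through
expected suprema of its averages.

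The proof has two parts, which we state here because the corollaries use
them directly. Random variables $\tau_1,\tau_2,\ldots$ on a system are
{\em eventually invariant} if, almost surely,
$\tau_k(T\omega)=\tau_k(\omega)$ for all large $k$. An {\em invariant
subsequence} is an eventually invariant sequence of integer valued random
variables $n_k\geq k$; monotonicity is not required. If $(\tau_n)$ is
eventually invariant then so is $(\tau_{n_k})$.

\begin{prop}
\label{Subseq}
Suppose that $\F$ contains no Boolean $\sigma$-independent sequence. On a
given system, let $\tau_n$ be $\Theta$-valued random variables, and let
$Y_n$ be uniformly bounded real random variables with
$\liminf_n\E Y_n\geq\delta$. Then some extension carries an invariant
subsequence $(n_k)$ such that, almost surely, $f_{\tau_{n_k}}$ converges at
every point of $\X$, and $Y_{n_k}$ converges to a random variable $Y$ with
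$\E Y\geq\delta$.
\end{prop}

\begin{prop}
\label{Copy}
Fix a Polish topology on $\X$ that generates $\mathcal{S}$, and suppose
that $\F$ has a non-constant invariant random limit. Then, after replacing
$\F$ by $-\F$ if necessary, there are levels $\alpha<\beta$, a continuous
injection $\varphi:\Sigma\to\X$, and a permissible family
$\{g_z: z\in\Sigma\}\subseteq\Fb$ such that
\[
z\sim w \ \Longrightarrow \ g_z=g_w \mbox{ and } g_z(\varphi(w))>\beta,
\qquad
z\not\sim w \ \Longrightarrow \ g_z(\varphi(w))<\alpha .
\]
\end{prop}

Boolean $\sigma$-independent sequences are handled by an elementary lemma.

\begin{lem}
\label{Clopen}
If $\F$ contains a Boolean $\sigma$-independent sequence with levels
$\alpha<\beta$, there is a Borel injection $\varphi:\Sigma\to\X$ such that,
for each clopen set $D\subseteq\Sigma$, some $f\in\F$ has
$f\circ\varphi>\beta$ on $D$ and $f\circ\varphi<\alpha$ off $D$.
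\end{lem}

For non-random $\tau_n$, Proposition \ref{Subseq} reduces to the
subsequence theorem of Rosenthal \cite{Ros74,Ros77}; see also \cite{BFT}.
We borrow his device of stabilizing the closure of the set on which a
sequence oscillates. The new difficulty is that the subsequence must be the
same, up to finitely many terms, along an entire trajectory. We achieve this
by passing to extensions and minimizing the expected size of the oscillation
set. The Cantor set in Proposition \ref{Copy} comes from the construction of
Glimm \cite{Glimm} and Effros \cite{Effros}, as presented in
\cite[Section 3.4]{BK}. That construction needs a hypothesis about Baire
category, which we obtain by exchanging two independent copies of the system.

\subsection{Overview}

Section \ref{Classes} applies these results to VC classes and to other
particular families. Section \ref{ULLN} computes the limiting discrepancy
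of a given process, and then treats test processes, combinations of families
and reverse martingales. The results stated above are proved in Section
\ref{Proofs}. Of the intervening material, that section uses only Theorem
\ref{Formula}, which depends on Proposition \ref{Subseq} and Lemma \ref{Tower}.

Facts from descriptive set theory can be found in \cite{Kechris}. By
{\em measurable selection} we mean the Jankov-von Neumann theorem: an
analytic relation has a selector that is universally measurable and Baire
measurable. In the presence of a measure we replace universally measurable
maps by Borel versions, and discard invariant null sets, without comment.

\section{VC Classes and Other Families}
\label{Classes}

\subsection{VC Classes of Sets}

A VC class has finite dual VC dimension \cite{Assouad}, and therefore
contains no Boolean $\sigma$-independent sequence. In this case the copy of
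the orbit example is exact.

\begin{cor}
\label{VC}
A permissible VC class $\C$ fails to be an ergodic GC class if and only if
there is a Borel injection $\varphi:\Sigma\to\X$ such that
$\{\varphi^{-1}(D): D\in\Cb\}$ contains all the orbits, or contains all
their complements.
\end{cor}

\begin{pf}
Necessity follows from Theorem \ref{ZeroOne} and Proposition \ref{Copy}.
On a finite set, each member of $\Cb$ agrees with a member of $\C$, so
sufficiency follows from Theorem \ref{Main}.
\end{pf}

The next corollary gives a combinatorial condition under which separability
can be dropped. It counts parameters, rather than distinct sets.

\begin{cor}
Let $\C=\{C_t: t\in\Theta\}$ be permissible. Suppose that for some integer
$s\geq1$, every set of $s$ points is contained in $C_t$ for fewer than $s$
values of $t$. Then $\C$ is an ergodic GC class.
\end{cor}

\begin{pf}
No set of $2s$ points is shattered, so $\C$ is a VC class. If $C_{t_n}$
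converges to an infinite set $D$, then $s$ fixed points of $D$ eventually lie
in $C_{t_n}$. Hence $t_n$ takes finitely many values, and $D\in\C$.

Suppose that the conclusion fails. The sets $D_z$ given by Proposition
\ref{Copy} are infinite, so they belong to $\C$, and they are distinct for
distinct orbits. If $\varphi^{-1}(D_z)=\Sigma\setminus[z]$ for all $z$, the
images of $s$ points of one orbit lie in infinitely many of them, which is
impossible. Thus $\varphi^{-1}(D_z)=[z]$. The Borel relation
$\{(z,t):\varphi([z])\subseteq C_t\}$ has finite sections $\Theta_z$, which
are Borel functions of $z$ by the Lusin-Novikov theorem. They depend only on
$[z]$, and so are $\lambda$-almost surely constant. Then $D_z$ takes finitely
many values on a set of measure one, although every orbit is null.
\end{pf}

\subsection{Families of the First Baire Class}
\label{Baire}

\begin{cor}
\label{B1}
Let $\X$ be Polish. If every sequence in $\F$ has a subsequence converging
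pointwise to a function of the first Baire class, then $\F$ is an ergodic GC
class.
\end{cor}

\begin{pf}
A Boolean $\sigma$-independent sequence has no convergent subsequence. If
the conclusion fails, Theorem \ref{ZeroOne} and Proposition \ref{Copy}
therefore give a function $g_z\circ\varphi$ of the first Baire class on
$\Sigma$ that exceeds $\beta$ on the dense set $[z]$ and is less than
$\alpha$ on its dense complement. It has no point of continuity, contrary to
Baire's theorem.
\end{pf}

Countably many Borel functions can be made continuous by refining the
topology. Together with Rosenthal's theorem, Corollary \ref{B1} thus recovers
the uniform ergodic theorems of \cite{AN10,AN12,vH} for countable families.
It also applies where bracketing does not. Recall that
$N_{[\,]}(\epsilon,\C,\mu)$ is the least number of pairs of measurable sets
$A\subseteq B$, with $\mu(B\setminus A)\leq\epsilon$, such that each member
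of $\C$ lies between the two sets of some pair.

\begin{cor}
There is a permissible ergodic GC class $\C$ of VC dimension two, and a
probability measure $\mu$, such that $N_{[\,]}(\epsilon,\C,\mu)=\infty$ for
every $\epsilon<1$.
\end{cor}

\begin{pf}
Let $\mu$ be Lebesgue measure on $\R/\Z$, and let $\C$ consist of the cosets
$C_{x,p}=\{x+j/p: 0\leq j<p\}$ with $p$ prime. Distinct cosets share at most
one point. Hence no three points are shattered, while $\{0,1/2\}$ is. For the
same reason every sequence in $\C$ has a subsequence converging to a coset, a
singleton or the empty set, and Corollary \ref{B1} applies.

Suppose that each coset is contained in one of the sets $B_1,\ldots,B_m$,
each of measure at most $\epsilon<1$. As $p\to\infty$, the Riemann sums
$p^{-1}|B_i\cap C_{x,p}|$ converge to $\mu(B_i)$ in $L_1(\mu)$, as one sees by
approximating $I_{B_i}$ with continuous functions. But for every $x$ and $p$
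one of these $m$ sums equals one, a contradiction.
\end{pf}

\subsection{Identifiable Families}

Call a permissible family $\{g_s\}$ {\em regular} if
$\{(s,s'): g_s=g_{s'}\}$ is Borel. Call it {\em identifiable} if there is a
real Borel function $\theta$ such that $g_s=g_{s'}$ exactly when
$\theta(s)=\theta(s')$. Harrington, Kechris and Louveau \cite{HKL} proved
that a Borel equivalence relation either has such a complete invariant
$\theta$, or admits a Borel map $e$ from $\Sigma$ into its domain such that
$e(z)$ and $e(w)$ are equivalent exactly when $z\sim w$.

\begin{cor}
Suppose that $\F$ contains no Boolean $\sigma$-independent sequence. Then
$\F$ is an ergodic GC class if and only if every regular family of functions
from $\Fb$ is identifiable.
\end{cor}

\begin{pf}
If a regular family $\{g_s\}$ is not identifiable, then $g_{e(z)}$ is a
non-constant invariant random limit on the odometer. Conversely, given a
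non-constant invariant random limit, Proposition \ref{Copy} yields a family
with $g_z=g_w$ exactly when $z\sim w$. It is regular, and by Kolmogorov's
zero-one law it is not identifiable. Now apply Theorem \ref{ZeroOne}.
\end{pf}

\section{Uniform Laws of Large Numbers}
\label{ULLN}

\subsection{The Limiting Discrepancy}

Every stationary ergodic process can be realized as
$X_i=\xi(T^{i-1}\omega)$ for an $\X$-valued random variable $\xi$ on a
system: take its two-sided version, and form the product with a Bernoulli
shift to remove atoms. Fix such a realization. The {\em bias} of a bounded,
jointly Borel random function $g$, on the system or on an extension, is
\[
b(g) \ = \ \E\,[\, g_\omega(\xi(\omega))-\mu(g_\omega) \,].
\]
A constant $g$ has bias zero. The first assertion of the next lemma is due to
Steele \cite{Steele}.

\begin{lem}
\label{Tower}
The discrepancy $\Delta_n(\F:\bX)$ converges almost surely to a constant
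$\delta$. After replacing $\F$ by $-\F$ if necessary, there are eventually
invariant parameters $\tau_n$ with $\liminf_n b(f_{\tau_n})\geq\delta$.
\end{lem}

\begin{pf}
Let $\Delta_n^+$ be the supremum defining $\Delta_n$ without the absolute
value, and let $\Delta_n^-$ be the same quantity for $-\F$. The sequences
$n\Delta_n^\pm$ are subadditive, so by Kingman's theorem $\Delta_n^\pm$
converge almost surely to constants. As
$\Delta_n=\max(\Delta_n^+,\Delta_n^-)$, we may assume that
$\Delta_n^+\to\delta$.

Choose $h_n\geq2^n$ so that $E_n=\{\Delta_{h_n}^+>\delta-1/n\}$ has
probability at least $1-1/n$. The strong form of Rokhlin's lemma
\cite{Shields} provides a set $B_n$, independent of $E_n$, such that the
levels $T^iB_n$, $0\leq i<h_n$, are disjoint and have total probability at
least $1-2^{-n}$. For $\omega\in B_n$, select measurably a parameter attaining
$\Delta^+_{h_n}(\omega)$ to within $1/n$. Let $\tau_n$ take this value at
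$T^i\omega$ for $0\leq i<h_n$, and a fixed value off the tower. Then
$P(\tau_n\circ T\neq\tau_n)\leq2^{1-n}$, so $(\tau_n)$ is eventually
invariant by the Borel-Cantelli lemma. Summing over the levels gives
\[
b(f_{\tau_n}) \ \geq \ h_n\int_{B_n}(\Delta^+_{h_n}-1/n)\,dP-O(2^{-n})
\ \geq \ \delta-O(1/n).
\]
\end{pf}

The following theorem applies, in particular, to every permissible VC class.

\begin{thm}
\label{Formula}
If $\F$ contains no Boolean $\sigma$-independent sequence, then almost surely
\[
\lim_{n\to\infty}\Delta_n(\F:\bX) \ = \ \max_g |b(g)|,
\]
where $g$ ranges over the invariant random limits of $\F$ on extensions of
the system.
\end{thm}

\begin{pf}
Let $\delta$ be the limit on the left. If $g$ is an invariant random limit,
the ergodic theorem for $\omega\mapsto g_\omega(\xi(\omega))-\mu(g_\omega)$
shows that $n^{-1}\sum_{i\leq n}g_\omega(X_i)-\mu(g_\omega)\to b(g)$. As
$g_\omega\in\Fb$, we have $|b(g)|\leq\delta$. Conversely, apply Proposition
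\ref{Subseq} to the parameters of Lemma \ref{Tower} and to
$Y_n=f_{\tau_n}(\xi)-\mu(f_{\tau_n})$. Since $(\tau_{n_k})$ is eventually
invariant, $g=\lim_k f_{\tau_{n_k}}$ is an invariant random limit. By bounded
convergence, $b(g)=\E Y\geq\delta$.
\end{pf}

\subsection{Test Processes and Combinations}

\begin{lem}
\label{Gap}
Suppose that $\F$ is not an ergodic GC class. After replacing $\F$ by $-\F$
if necessary, there are $c>0$ and a Borel injection $\varphi:\Sigma\to\X$
such that, for each finite subset $K$ of an orbit, some $g\in\Fb$ satisfies
$g\circ\varphi\geq\int g\circ\varphi\,d\lambda+c$ on $K$.
\end{lem}

\begin{pf}
By Theorem \ref{ZeroOne}, either Lemma \ref{Clopen} or Proposition \ref{Copy}
applies. Let $c=(\beta-\alpha)/2$. In the first case use a clopen set
$D\supseteq K$ of sufficiently small measure. In the second use $g_z$, where
$K\subseteq[z]$.
\end{pf}

It follows that any single system, such as one irrational rotation, is a
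sufficient test.

\begin{cor}
Fix a system $(\Omega,P,T)$. If $\F$ satisfies the uniform law for the
process $\xi(T^{i-1}\omega)$ for every Borel map $\xi:\Omega\to\X$, then $\F$
is an ergodic GC class.
\end{cor}

\begin{pf}
By Dye's theorem \cite{Dye} there is a measure space isomorphism
$e:\Omega\to\Sigma$ taking almost every trajectory of $T$ onto an orbit. If
$\F$ is not an ergodic GC class, let $\xi=\varphi\circ e$ with $\varphi$ as in
Lemma \ref{Gap}. Then $\Delta_n\geq c$ almost surely, for every $n$.
\end{pf}

The next corollary is an ergodic counterpart of the preservation theorem of
van der Vaart and Wellner \cite{VW}. It covers unions and intersections of a
fixed number of sets.

\begin{cor}
If $\F_1,\ldots,\F_m$ are uniformly bounded, permissible ergodic GC classes
and $\Psi:\R^m\to\R$ is continuous, then
$\{\Psi(f_1,\ldots,f_m): f_j\in\F_j\}$ is an ergodic GC class.
\end{cor}

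\begin{pf}
Fix a process, and let $\delta$ be the limiting discrepancy of the new
family. Changing the sign of $\Psi$ if necessary, Lemma \ref{Tower} gives
eventually invariant parameters $(\tau_n^1,\ldots,\tau_n^m)$ for which the
lower limit of the bias is at least $\delta$. Apply Proposition \ref{Subseq}
to each coordinate in turn, the first time with $Y_n$ equal to the integrand
defining this bias. We obtain invariant random limits $g^j$ of the $\F_j$ with
$b(\Psi(g^1,\ldots,g^m))\geq\delta$. Each $g^j$ is constant by Theorem
\ref{ZeroOne}, so $\delta=0$.
\end{pf}

The corresponding statement for a single process is false. If
$\lambda(A)=1/2$, the sets $A\,\triangle\,[z]$ satisfy the uniform law for the
odometer process, but their intersections with $A$ do not.

\subsection{Reverse Martingales}

Let $\xi$ be an $\X$-valued random variable with distribution $\mu$. Let
$\G_1\supseteq\G_2\supseteq\cdots$ be countably generated sigma fields with
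trivial intersection, and let $\mu_n$ be a regular conditional distribution of
$\xi$ given $\G_n$. Uniform convergence of such conditional distributions was
the motivation for \cite{vH}, where the separable case is treated.

\begin{thm}
The family $\F$ is an ergodic GC class if and only if
$\sup_{f\in\F}|\mu_n(f)-\mu(f)|\to0$ almost surely for every such $\xi$ and
$(\G_n)$.
\end{thm}

\begin{pf}
If $\F$ is not an ergodic GC class, take $\xi=\varphi(z)$ from Lemma
\ref{Gap} and $\G_n=\sigma(z_i: i>n)$. Then $\mu_n$ is carried by the image
of a finite subset of $[z]$, and the supremum is at least $c$.

Suppose now that $\F$ is an ergodic GC class. By symmetry it suffices to show
that $D_n=\sup_f(\mu_n(f)-\mu(f))$ has a non-positive limit. Write
$\G_n=\sigma(V_n)$ with $V_n$ real, and put $V_0=(\xi,V_1)$, so that each
$V_{n+1}$ is a Borel function of $V_n$. A $\G_{n+1}$-measurable parameter that
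nearly attains $D_{n+1}$ is also $\G_n$-measurable, whence
$\E[D_n|\G_{n+1}]\geq D_{n+1}$. Thus $D_n$ is a bounded reverse submartingale,
and converges almost surely to a constant $\delta$. Select Borel maps $t_n$
such that $t_n(V_n)$ almost surely attains $D_n$ to within $1/n$. Then
\begin{equation}
\label{revbias}
\E\,[\, f_{t_n(V_n)}(\xi)-\mu(f_{t_n(V_n)})\,] \ \to \ \delta .
\end{equation}

We realize these parameters on a system. Let $\Lambda$ be the group of
finitely supported binary sequences under coordinatewise addition modulo two,
and $\Lambda_n$ the subgroup supported on the first $n$ coordinates. Attach a
variable $V_n^\gamma$ to each coset $\gamma+\Lambda_n$, $n\geq0$, as follows.
To generate the variables inside $\Lambda_n$, draw $V_n^0$ from the law of
$V_n$. Then, for $m=n,\ldots,1$, give the two halves of each coset of
$\Lambda_m$ independent draws from the conditional law of $V_{m-1}$ given
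$V_m$. These laws are consistent in $n$. They define a random array $v$ whose
law is invariant under translation by $\Lambda$, and in which $(V_n^0)$ is a
copy of $(V_n)$.

Let $a$ and $a'$ be bounded functions of the variables inside $\Lambda_m$. If
$\gamma\in\Lambda_n\setminus\Lambda_{n-1}$ and $n>m$, conditional independence
gives
\[
\E[a(v)\,a'(\gamma v)] \ = \ \E\big[\,\E[a|V_n^0]\ \E[a'|V_n^0]\,\big].
\]
By reverse martingale convergence, this tends to $\E a\,\E a'$ as
$n\to\infty$. The action is therefore mixing, and its product with the
ergodic translation action of $\Lambda$ on $(\Sigma,\lambda)$ is ergodic. For
$z$ not eventually constant, let $\gamma(z)\in\Lambda$ be the coordinatewise
difference of $Sz$ and $z$. The map $T(z,v)=(Sz,\gamma(z)v)$ preserves the
product measure and has the same orbits as the product action, so it defines a
system. On it, $\tau_n=t_n(V_n^0)$ is unchanged by $T$ as soon as
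$\gamma(z)\in\Lambda_n$, and the first component of $V_0^0$ plays the role of
$\xi$. As in the proof of Theorem \ref{Formula}, Proposition \ref{Subseq} and
(\ref{revbias}) give an invariant random limit with bias at least $\delta$. It
is constant by Theorem \ref{ZeroOne}, so $\delta\leq0$.
\end{pf}

\section{Proof of the Main Theorem}
\label{Proofs}

\subsection{Proof of Proposition \ref{Subseq}}

We first treat random variables with values in a compact metric space.
Without the requirement of invariance, the choice of a convergent random
subsequence is a familiar device; see for example \cite{KS}.

\begin{lem}
\label{BW}
Let $Y_n$ be random variables on a system, with values in a compact metric
space $(\M,d)$. Then some extension carries an invariant subsequence $(n_k)$
such that $Y_{n_k}$ converges almost surely. If $\M$ is an interval and
$\liminf_n\E Y_n\geq\delta$, the limit can be taken to have expectation at
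least $\delta$.
\end{lem}

\begin{pf}
Let $\sigma$ be the shift on $\M^{\Z}$, and $\rho$ a metric for the product
topology. Put $W_n(\omega)=(Y_n(T^i\omega))_{i\in\Z}$. The law $Q_n$ of
$(\omega,W_n(\omega))$ is invariant under $T\times\sigma$ and has first
marginal $P$. Fix a Polish topology on $\Omega$. The $Q_n$ are tight, so along
a subsequence they converge weakly to a measure $Q$ with first marginal $P$.
Along this subsequence
\begin{equation}
\label{stable}
\int\psi\,dQ_n\ \to\ \int\psi\,dQ
\end{equation}
for every bounded $\psi(\omega,w)$ that is Borel in $\omega$ and continuous in
$w$. Indeed, $\omega\mapsto\psi(\omega,\cdot)$ takes values in the separable
space $C(\M^{\Z})$, and is approximated in $L_1(P)$ by bounded continuous maps.
The resulting error is uniform over measures with first marginal $P$.

Applying (\ref{stable}) to $\psi$ and to $\psi\circ(T\times\sigma)$ shows that
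$Q$ is invariant. Next take
$\psi_m(\omega,w)=\inf_{n\geq m}\rho(w,W_n(\omega))$, whose $Q_n$-integral
vanishes for $n\geq m$. We find that, $Q$-almost surely,
\begin{equation}
\label{cluster}
w \mbox{ is a cluster point of the sequence } W_n(\omega).
\end{equation}
Almost every ergodic component of $Q$ satisfies (\ref{cluster}) and, since $P$
is ergodic, has first marginal $P$. Take one such component as the extension.
In the real case $\int w_0\,dQ\geq\delta$, and we choose a component for which
this inequality persists.

For each $k$, take a Rokhlin tower in the extension of height $2^k$ and
probability at least $1-2^{-k}$. For $(\omega,w)$ in its base,
(\ref{cluster}) provides a least $n\geq k$ such that
\[
d(Y_n(T^i\omega),w_i)<1/k \quad\mbox{ for } 0\leq i<2^k .
\]
Let $n_k$ equal this $n$ on the entire column above $(\omega,w)$, and let
$n_k=k$ off the tower. Outside a set of probability at most $2^{1-k}$, the
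variable $n_k$ is unchanged by $T\times\sigma$ and $d(Y_{n_k},w_0)<1/k$. By
the Borel-Cantelli lemma, $(n_k)$ is an invariant subsequence and
$Y_{n_k}\to w_0$ almost surely.
\end{pf}

\noindent
{\bf Refinements.}
Let $(\Omega,P,T)$ be the system of Proposition \ref{Subseq}. By a
{\em selection} we mean an extension of it together with an invariant
subsequence $N=(n_k)$. Write $N'\preceq N$ if the system of $N'$ extends that
of $N$, compatibly with the maps to $\Omega$, and almost surely all but
finitely many terms of $N'$ are terms of $N$. Since the terms of a selection
tend to infinity, this relation is transitive, and a limit along $N$ is also a
limit along $N'$.

Every chain $N^1\succeq N^2\succeq\cdots$ has a lower bound. To see this, pass
to the inverse limit of the systems, which is again a system. Almost surely,
for all large $k$, the term $n^j_k$ is unchanged by the transformation and is
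a term of each of $N^1,\ldots,N^j$. Choose an integer $k(j)\geq j$ for which
this holds with probability at least $1-2^{-j}$. By the Borel-Cantelli lemma,
$(n^j_{k(j)})_{j\geq1}$ is an invariant subsequence that refines every $N^j$.

\vskip.15in

\noindent
{\bf Stabilizing the oscillation sets.}
Put $u_n(\omega,x)=f_{\tau_n(\omega)}(x)$. Refine a Polish product topology on
$\Omega\times\X$ to a Polish topology with the same Borel sets in which every
$u_n$ is continuous \cite[Section 13]{Kechris}. The fibers
$\{\omega\}\times\X$ remain closed. Enumerate as $(U_j,\alpha_j,\beta_j)$ the
triples consisting of a member of a countable base and rational levels
$\alpha<\beta$. For a selection $N$, and a point $\omega'$ of its system lying
above $\omega$, let
\[
O^N_{\alpha,\beta}(\omega') \ = \
\Big\{ y\in\{\omega\}\times\X : \
\liminf_k u_{n_k(\omega')}(y)<\alpha, \ \
\limsup_k u_{n_k(\omega')}(y)>\beta \Big\},
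\]
and define
\[
R(N) \ = \ \sum_{j\geq1}2^{-j}\,
\Pr\big( O^N_{\alpha_j,\beta_j}\cap U_j\neq\emptyset \big).
\]
The events in this sum are analytic, and therefore measurable. If
$N'\preceq N$ then $O^{N'}_{\alpha,\beta}\subseteq O^N_{\alpha,\beta}$ almost
surely, and $R(N')\leq R(N)$.

Let $N^1$ be the selection obtained by applying Lemma \ref{BW} to the
variables $Y_n$ of the proposition. Recursively choose $N^{j+1}\preceq N^j$
with
\[
R(N^{j+1}) \ \leq \ \inf\{R(N'): N'\preceq N^j\}+1/j ,
\]
and let $N=(n_k)$ be a lower bound for this chain. The assertion about
$Y_{n_k}$ holds because $N\preceq N^1$. If $N'\preceq N$, then
$R(N')\geq R(N^{j+1})-1/j\geq R(N)-1/j$ for every $j$, so $R(N')=R(N)$.
Consequently, for every $N'\preceq N$, almost surely and for all $j$,
\begin{equation}
\label{rigid}
O^N_{\alpha_j,\beta_j}\cap U_j\neq\emptyset
\ \Longrightarrow \
O^{N'}_{\alpha_j,\beta_j}\cap U_j\neq\emptyset .
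\end{equation}

Let $I^-_{k,j}$ indicate the analytic event that $u_{n_k}<\alpha_j$ at some
point of $O^N_{\alpha_j,\beta_j}\cap U_j$. Define $I^+_{k,j}$ in the same way
with $u_{n_k}>\beta_j$. Apply Lemma \ref{BW} to the sequence
$(I^-_{k,j},I^+_{k,j})_{j\geq1}$, indexed by $k$, which has values in a
countable product of two-point spaces. We obtain an extension and an invariant
subsequence $(k_l)$ along which each indicator is almost surely eventually
constant. Moreover $N'=(n_{k_l})$ is a selection with $N'\preceq N$.

Fix a point of this extension at which the preceding almost sure statements
hold, and let $\omega$ be its image in $\Omega$. Suppose that $U_j$ meets
$O^N_{\alpha_j,\beta_j}$. By (\ref{rigid}), $U_j$ contains a point of
$O^{N'}_{\alpha_j,\beta_j}\subseteq O^N_{\alpha_j,\beta_j}$. This point shows
that each of $I^-_{k_l,j}$ and $I^+_{k_l,j}$ equals one for infinitely many
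$l$. Therefore
\begin{equation}
\label{split}
I^-_{k_l,j}=I^+_{k_l,j}=1 \ \mbox{ for all large } l .
\end{equation}

\vskip.1in

\noindent
{\bf Construction of a $\sigma$-independent sequence.}
Suppose that, at the point just fixed, $O=O^N_{\alpha,\beta}$ is non-empty for
some rational $\alpha<\beta$. Fix a complete metric. We construct basic open
sets $A_s$ meeting $O$, indexed by finite binary words $s$, starting with any
such set $A_\emptyset$. Given the $2^{m-1}$ sets with $|s|=m-1$, relation
(\ref{split}) provides a single index $r(m)$, as large as we wish, such that
$u_{r(m)}$ takes a value below $\alpha$ and a value above $\beta$ on each
$A_s\cap O$. By continuity there are basic open sets $A_{s0}$ and $A_{s1}$
meeting $O$, of diameter less than $1/m$ and with closures inside $A_s$, such
that
\[
u_{r(m)}<\alpha \mbox{ on } A_{s0} \qquad\mbox{and}\qquad
u_{r(m)}>\beta \mbox{ on } A_{s1}.
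\]
The sets along any infinite binary word intersect in a point. This point lies
in the closure of $O$, and hence in $\{\omega\}\times\X$. Thus the functions
$f_{\tau_{r(m)}(\omega)}$, $m\geq1$, are Boolean $\sigma$-independent, contrary
to assumption. It follows that almost surely all the sets
$O^N_{\alpha,\beta}$ are empty, which means that $f_{\tau_{n_k}}$ converges at
every point of $\X$. \hfill$\Box$

\subsection{Proof of Proposition \ref{Copy}}

{\bf From measure to category.}
Let $g$ be a non-constant invariant random limit on $(\Omega,P,T)$. We may
assume that $g_{T\omega}=g_\omega\in\Fb$ for every $\omega$. For fixed
$\omega'$ the set $\{\omega: g_\omega=g_{\omega'}\}$ is coanalytic and
invariant. It does not have probability one, so it is null. By Fubini's theorem
and measurable selection, there are a Borel set $Z\subseteq\Omega\times\Omega$
of full measure and a Borel map $\chi:Z\to\X$ such that
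\begin{equation}
\label{differ}
g_\omega(\chi(y))\neq g_{\omega'}(\chi(y))
\quad\mbox{ for every } y=(\omega,\omega')\in Z .
\end{equation}
Let $\Gamma$ be the group of maps $T^i\times T^j$, which acts ergodically, and
write $y^*=(\omega',\omega)$. Removing a null set, we may assume that $Z$ is
invariant under the countable group generated by $\Gamma$ and $y\mapsto y^*$.
Give $Z$ a Polish topology, with the same Borel sets, in which this group acts
by homeomorphisms \cite[Section 13]{Kechris}. Then replace $Z$ by the support
of $P\times P$. Non-empty open sets now have positive measure, so $\Gamma$ is
topologically transitive: given two non-empty open sets, some translate of the
first meets the second.

Put $G_y=g_\omega$ for $y=(\omega,\omega')$. For each $x$ the Borel function
$y\mapsto G_y(x)$ is $\Gamma$-invariant. By the topological zero-one law it
equals a constant $h(x)$ on a comeager set, and $h$ is Borel
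\cite[8.46 and 16.1]{Kechris}. By (\ref{differ}), for every $y$ at least one of
$G_y(\chi(y))$ and $G_{y^*}(\chi(y))$ differs from $h(\chi(y))$. As
$y\mapsto y^*$ is a homeomorphism, one of the maps $\psi(y)=\chi(y)$ and
$\psi(y)=\chi(y^*)$ therefore satisfies $G_y(\psi(y))\neq h(\psi(y))$ on a
non-meager set. After replacing $\F$ by $-\F$ if necessary, there are rational
$\alpha<\beta$ and a non-meager Borel set $B$ such that
\begin{equation}
\label{levels}
h(\psi(y))<\alpha<\beta<G_y(\psi(y)) \quad\mbox{ for } y\in B .
\end{equation}
Shrinking $B$, we may assume that the restriction of $\psi$ to $B$ is
continuous, and that $B=U_0\cap\bigcap_{n\geq1}D_n$, where $U_0$ is a non-empty
open set and each $D_n$ is open and dense.

Consider the Borel relations
\[
H=\{(y,y')\in B^2: G_y(\psi(y'))\geq\alpha\},
\qquad
H'=\{(y,y')\in B^2: \psi(y)=\psi(y')\}.
\]
For fixed $y'$ the section of $H$ is meager, by the first inequality in
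(\ref{levels}). Thus $H$ is meager by the Kuratowski-Ulam theorem. The last
inequality in (\ref{levels}) gives $H'\subseteq H$. Since $H'$ is meager and
relatively closed in $B^2$, and $B^2$ is comeager in $U_0^2$, the set $H'$ is
nowhere dense. Hence there are closed, symmetric, nowhere dense sets
$H_1\subseteq H_2\subseteq\cdots$ in $Z^2$ with $H'\subseteq H_1$ and
$H\subseteq\bigcup_nH_n$.

\vskip.15in

\noindent
{\bf Construction of the embedding.}
Fix a complete metric on $Z$. We choose non-empty open sets $U_n$ and elements
$\gamma_n\in\Gamma$ for $n\geq1$. Writing
$\gamma^s=\gamma_1^{s_1}\cdots\gamma_n^{s_n}$ for $s\in\{0,1\}^n$, we require
that
\begin{itemize}
\item[(a)] the closures of $U_n$ and $\gamma_nU_n$ lie in $U_{n-1}$;
\item[(b)] $\gamma^sU_n$ lies in $D_n$ and has diameter less than $1/n$, for
$s\in\{0,1\}^n$;
\item[(c)] $\gamma^sU_n\times\gamma^t\gamma_nU_n$ misses $H_n$, for
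$s,t\in\{0,1\}^{n-1}$.
\end{itemize}
Suppose that the choices before stage $n$ have been made. As $H_n$ is nowhere
dense, there are non-empty open sets $A,A'\subseteq U_{n-1}$ such that
$\gamma^sA\times\gamma^tA'$ misses $H_n$ for all $s,t\in\{0,1\}^{n-1}$. By
transitivity choose $\gamma_n$ with $A\cap\gamma_n^{-1}A'\neq\emptyset$. In
this open set choose a point lying in each of the dense open sets
$(\gamma^s)^{-1}D_n$, $s\in\{0,1\}^n$. A sufficiently small ball around it
serves as $U_n$.

For $z\in\Sigma$ let $z|n=(z_1,\ldots,z_n)$. By (a) and (b) the sets
$\gamma^{z|n}U_n$ shrink to a point $\pi(z)\in B$, and $\pi$ is continuous. If
$z$ and $w$ agree beyond coordinate $m$, then
$\gamma^{w|m}(\gamma^{z|m})^{-1}$ carries $\gamma^{z|n}U_n$ onto
$\gamma^{w|n}U_n$ for all $n\geq m$, and so carries $\pi(z)$ to $\pi(w)$. On
the other hand, (c) and the symmetry of $H_n$ give
\begin{equation}
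\label{avoid}
z_n\neq w_n \ \Longrightarrow \ (\pi(z),\pi(w))\notin H_n .
\end{equation}

Define $\varphi=\psi\circ\pi$ and $g_z=G_{\pi(z)}$. The map $\varphi$ is
continuous, and it is injective by (\ref{avoid}), because every $H_n$ contains
$H'$. If $z\sim w$, then $g_z=g_w$ by invariance, and $g_z(\varphi(w))>\beta$
by (\ref{levels}). If $z\not\sim w$, then (\ref{avoid}) applies for infinitely
many $n$. Hence $(\pi(z),\pi(w))\notin H$, that is, $g_z(\varphi(w))<\alpha$.
\hfill$\Box$

\subsection{Proof of Lemma \ref{Clopen}}

Let $(f_n)$ be the given sequence, and let $D_1,D_2,\ldots$ list the clopen
subsets of $\Sigma$. For each $z$ there is an $x$ with $f_n(x)>\beta$ when
$z\in D_n$, and $f_n(x)<\alpha$ when $z\notin D_n$. This is a Borel condition
on $(z,x)$, so it has a Baire measurable selector $\varphi$. The selector is
injective because clopen sets separate points. It is Borel on a dense
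$G_\delta$ set, which contains a homeomorphic copy $\Sigma'$ of $\Sigma$. Each
relatively clopen subset of $\Sigma'$ has the form $D_n\cap\Sigma'$. The
restriction of $\varphi$ to $\Sigma'$ thus has the required property.
\hfill$\Box$

\subsection{Proof of Theorems \ref{Main} and \ref{ZeroOne}}

We show that the following statements are equivalent:
\begin{itemize}
\item[(A)] $\F$ is an ergodic GC class;
\item[(B)] neither $\F$ nor $-\F$ isolates orbits;
\item[(C)] $\F$ contains no Boolean $\sigma$-independent sequence, and its
invariant random limits are constant.
\end{itemize}

Assume (A), and suppose that $\F$ isolates orbits by means of $\varphi$ and
$\alpha<\beta$; the case of $-\F$ is the same. Let $\mu$ be the image of
$\lambda$ under $\varphi$, and let $\epsilon=(\beta-\alpha)/2$. The uniform law
for i.i.d.\ samples from $\mu$ provides $w^1,\ldots,w^m\in\Sigma$ such that
\[
\sup_{f\in\F}\Big|\frac1m\sum_{j=1}^m f(\varphi(w^j))-\mu(f)\Big| \ < \ \epsilon .
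\]
For almost every $z$, the orbit $[z]$ contains all the points $S^iz$ and none
of the $w^j$. For each $n$ there is then an $f\in\F$ such that $f\circ\varphi$
exceeds $\beta$ at $z,\ldots,S^{n-1}z$ and is less than $\alpha$ at every
$w^j$. The latter property gives $\mu(f)<\alpha+\epsilon$. The ergodic process
$X_i=\varphi(S^{i-1}z)$ therefore has $\Delta_n>\epsilon$ for every $n$,
contrary to (A). This proves (B).

Next suppose that (C) fails. If $\F$ contains a Boolean $\sigma$-independent
sequence, it isolates orbits by Lemma \ref{Clopen}, since disjoint finite
subsets of $\Sigma$ are separated by a clopen set. Otherwise Proposition
\ref{Copy} applies. Each $g_z$ is a pointwise limit from $\F$ (or from $-\F$),
so any finitely many of the strict inequalities in that proposition hold for a
member of the family. In both cases (B) fails.

Finally, assume (C). Every invariant random limit has bias zero, so by Theorem
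\ref{Formula} the discrepancy of every stationary ergodic process tends to zero
almost surely. This is (A). \hfill$\Box$

\vskip.2in

\noindent
{\bf Remark:}
The extensions in Lemma \ref{BW} and Proposition \ref{Subseq} cannot be
omitted. On the odometer let $Y_n=z_1+\cdots+z_n$ modulo two. A limit of $Y_n$
along an invariant subsequence would almost surely change its value whenever
one coordinate of $z$ is changed. No measurable function behaves in this way,
as it can be approximated in probability by functions of finitely many
coordinates.

Some joint measurability is also needed in Theorem \ref{Main}. Under the
continuum hypothesis, well-order $[0,1]$ so that all proper initial segments
are countable, as in \cite{DD}. These segments are Borel sets, and their
discrepancy equals one for every sample from Lebesgue measure. Since they are
nested, neither they nor their complements isolate orbits.

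\end{document}
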